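\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\III}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Oracle-efficient prediction with expert advice\\for the Brier game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the Brier game with a pool of $K$ experts
  that is too large to be listed
  and can only be accessed through a least-squares oracle.
  The outcomes are chosen by an adversary.
  If the experts' signals are drawn independently
  from a distribution that the learner can sample,
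  the smallest regret attainable over $N$ steps
  with polynomially many oracle calls is of order $\ln K\ln(eN/\ln K)$:
  we give an algorithm and a matching lower bound.
  If the signals are arbitrary but known in advance,
  it is $\sqrt{N\ln K}$, up to an arbitrarily small power of $N$,
  even when one of the experts never errs.
\end{abstract}

\section{Introduction}

In prediction with expert advice
a learner tries to predict almost as well as the best of $K$ experts,
with no assumptions about how the outcomes are produced;
the standard reference is \cite{CBL}.
For a general bounded convex loss function
the learner's regret over $N$ steps can be as large as $\sqrt{N\ln K}$.
For mixable loss functions the aggregating algorithm \cite{Vovk90} keeps it bounded.
Vovk and Zhdanov \cite{VZ} proved that the Brier game is mixable
and that the optimal bound for it is exactly $\ln K$,
whatever the number of possible outcomes.

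A bound logarithmic in $K$ invites the use of enormous pools,
such as all prediction rules of a given type described by a few thousand bits.
The aggregating algorithm, however, sums over the whole pool at each step.
Vovk and Zhdanov end their paper by asking for efficient algorithms
for large classes of prediction rules.
Such algorithms are known for some convex parametric families
(see, e.g., \cite{CBL}, Chapter 11, and \cite{JOG,DCZ}).
For most other classes the best one can hope to have
is a procedure that fits the class to data.
Can the fast rates of mixable games be obtained from such a procedure, or \emph{oracle}?

When the signals on which the experts base their predictions are chosen by an adversary,
Hazan and Koren \cite{HK} showed that even sublinear regret
can require time about $\sqrt K$, in spite of the oracle.
Two restrictions are commonly used to avoid their result.
\begin{description}
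\item[Random signals:]
  the signals are independent and identically distributed,
  and the learner can sample from their distribution.
\item[Known signals:]
  the signals are arbitrary but are announced in advance
  (this is transductive prediction, or prediction with static experts).
\end{description}
The outcomes remain adversarial.
In both cases there are oracle algorithms with regret $O(\sqrt{N\ln K})$
\cite{CBS,RSS}, but these make no use of mixability.
As far as we know, it has been open in both cases
where between $\ln K$ and $\sqrt{N\ln K}$ the truth lies.

We show that the two answers are at opposite ends of this range.
With random signals the regret of the aggregating algorithm can be matched
up to one logarithmic factor, and this factor is unavoidable.
With known signals mixability gives essentially nothing.
We also show that polynomial regret is unavoidable for ``smoothed'' signals.

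Several ingredients are borrowed.
Our algorithm uses the substitution function of \cite{VZ}
and the random playouts of \cite{CBFHHSW,CBS,RSS}.
The way it combines the loss of a mixture with the mixture of losses
is related to $Q$-aggregation \cite{DRZ},
and its analysis uses offset Rademacher averages \cite{LRS}.
The lower bounds rest on a recursive construction, which we believe to be new,
and on a variant of a known fact about random polytopes (Appendix~\ref{app:masks}).
Earlier results are discussed further in Appendix~\ref{app:comparison}.

\section{Prediction algorithm and loss bounds}
\label{sec:main}

Let $\Omega$ be a finite set of at least two outcomes.
We regard the set $\PPP(\Omega)$ of probability measures on $\Omega$
as the simplex with vertices $\delta_\omega$ in the Euclidean space $\bbbr^\Omega$.
The Brier loss is
\[
  \lambda(\omega,\gamma):=\|\gamma-\delta_\omega\|^2\in[0,2].
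\]
An \emph{expert} is a measurable function from a signal space $X$ to $\PPP(\Omega)$.
A \emph{pool} is a list $f_1,\ldots,f_K$ of $K\ge2$ experts,
with repetitions allowed.

\floatname{algorithm}{Protocol}
\begin{algorithm}[H]
  \caption{The Brier game with signals}
  \begin{algorithmic}
    \FOR{$t=1,2,\dots$}
      \STATE A signal $x_t$ is drawn from $\mu_t$, independently of the past, and announced.
      \STATE Learner chooses a prediction $\gamma_t\in\PPP(\Omega)$.
      \STATE Reality, who knows the pool and all moves so far, chooses $\omega_t\in\Omega$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}
\floatname{algorithm}{Algorithm}
\addtocounter{algorithm}{-1}

The cumulative losses and the regret are
\[
  L_N:=\sum_{t=1}^N\lambda(\omega_t,\gamma_t),\quad
  L_N^k:=\sum_{t=1}^N\lambda(\omega_t,f_k(x_t)),\quad
  R_N:=L_N-\min_k L^k_N .
\]
Learner can draw his own samples from the distributions $\mu_t$.
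We speak of \emph{random signals} if all $\mu_t$ equal one distribution $\mu$,
and of \emph{known signals} if all $\mu_t$ are point masses.

Learner is not given the pool, but he can call an oracle.
A \emph{call} is a finite list of triples $(u_i,\alpha_i,v_i)$
with $u_i\in X$, $\alpha_i\ge0$, and $v_i\in\bbbr^\Omega$.
The answer is an expert $f$ in the pool that minimizes
\begin{equation}\label{eq:oracle}
  \sum_i\left(\alpha_i\|f(u_i)\|^2+\ip{v_i}{f(u_i)}\right),
\end{equation}
and Learner can then evaluate $f$ at any signal.
For positive $\alpha_i$ this is weighted least squares with targets $-v_i/(2\alpha_i)$,
and $\alpha_i=0$ is the limiting case.
Our upper bounds hold however ties are broken.
Our lower bounds hold when ties are broken lexicographically,
and even when (\ref{eq:oracle}) is replaced by $\sum_i c_i(f(u_i))$
for arbitrary functions $c_i$.
A \emph{$Q$-call strategy}, $Q\ge1$, is a randomized strategy for Learner
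that makes at most $Q$ calls during the first $N$ steps.
It may depend on $N$, $K$, and the $\mu_t$,
and its other computations are unrestricted.

To describe the algorithm,
divide time into \emph{epochs} $I_j:=\{2^j,\ldots,2^{j+1}-1\}$, $j\ge0$.
Let $\Theta$ be the set of probability vectors on $\{1,\ldots,K\}$,
and for $\theta\in\Theta$ let $f_\theta:=\sum_k\theta_kf_k$.
For $2^j-1\le t<2^{j+1}$ put
\begin{align}
  H_{j,t}(\theta)&:=\sum_{k=1}^K\theta_kL^k_{2^j-1}
    +\sum_{s\in I_j,\,s\le t}\lambda(\omega_s,f_\theta(x_s)),\label{eq:H}\\
  Z_{j,t}(\theta)&:=4\sum_{s\in I_j,\,s>t}\ip{\xi_s}{f_\theta(x'_s)}.\label{eq:Z}
\end{align}
Here $x'_s$ is drawn from $\mu_s$ and $\xi_s$ is uniform on $\{-1,1\}^\Omega$,
independently of each other and of the play;
we call such a draw a \emph{playout}.
In (\ref{eq:H}), $\theta$ is charged the mixture of losses in the past epochs
but the loss of the mixture in the current epoch.
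This difference is the source of the fast rate.
We write $y^+$ for $\max(y,0)$.

\begin{algorithm}[ht]
  \caption{Oracle algorithm for the Brier game}
  \label{alg:main}
  \begin{algorithmic}
    \FOR{$t=1,2,\dots$}
      \STATE Read $x_t$, and let $I_j$ be the epoch containing $t$.
      \FOR{$i=1,\ldots,t^2$}
        \STATE Draw a new playout.
        \STATE Let $G(\omega):=\min_{\theta\in\Theta}
          \bigl(H_{j,t-1}(\theta)+\lambda(\omega,f_\theta(x_t))+Z_{j,t}(\theta)\bigr)$, $\omega\in\Omega$.
        \STATE Using the oracle, find $\hat G$ with $G\le\hat G\le G+1/t$.
        \STATE Find $r\in\bbbr$ for which $\gamma^i\{\omega\}:=(r-\hat G(\omega))^+/2$ sums to $1$.
      \ENDFOR
      \STATE Predict with the average $\gamma_t$ of $\gamma^1,\ldots,\gamma^{t^2}$, and read $\omega_t$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

The algorithm needs neither $K$ nor $N$.
We will see in Section~\ref{sec:derivation}
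that step $t$ takes $O(|\Omega|t^4)$ calls of length at most $2t$,
and polynomially many (in $t$ and $|\Omega|$)
arithmetic operations and evaluations of experts.
The first theorem, proved in Section~\ref{sec:proof1},
says that for random signals its regret is optimal up to a constant factor.

\begin{theorem}\label{thm:random}
  There are universal constants $C,c>0$ with the following properties.
  \begin{enumerate}
  \item[(a)]
    For random signals, every pool, every strategy of Reality, and every $N\ge\ln K$,
    Algorithm~\ref{alg:main} guarantees
    \[
      \E R_N\le C\ln K\,\ln\frac{eN}{\ln K}.
    \]
  \item[(b)]
    Let $N\ge\max(2,\ln K)$ and $QN\le K^c$.
    There is a finite $X$ such that, for signals uniform on $X$ and any $Q$-call strategy,
    some pool of $K$ experts and some strategy of Reality give
    \[
      \min_kL_N^k=0,\qquad \E L_N\ge c\ln K\,\ln\frac{eN}{\ln K}.
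    \]
  \end{enumerate}
\end{theorem}

\noindent
As in \cite{VZ}, the regret bound does not depend on the number of outcomes.
The second theorem is proved in Section~\ref{sec:proof2}.
Its part (a) is essentially known \cite{CBS,RSS} and is included for comparison.

\begin{theorem}\label{thm:known}
  Consider known signals.
  \begin{enumerate}
  \item[(a)]
    Algorithm~\ref{alg:main} guarantees $\E R_N\le C\sqrt{N\ln K}$ for a universal $C$.
  \item[(b)]
    For each $\epsilon\in(0,1/2)$ there is $c>0$ with the following property.
    Let $N\ge\max(2,\ln K)$, $QN\le K^{c/\ln N}$, and $x_t=t$.
    For any $Q$-call strategy,
    some pool of $K$ experts and some sequence of outcomes give
    \[
      \min_kL_N^k=0,\qquad \E L_N\ge cN^{-\epsilon}\sqrt{N\ln K}.
    \]
  \end{enumerate}
\end{theorem}

\noindent
For example, allow Learner $N^{100}$ calls,
and let $\ln K$ be a sufficiently large multiple of $\ln^2N$.
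The aggregating algorithm, which lists the pool, has regret $O(\ln^2N)$.
The best oracle strategy has regret of order $\ln^3N$ for random signals
and at least of order $N^{0.49}$ for known signals.

\section{Further results}

For nonparametric pools the extra logarithm disappears,
and Algorithm~\ref{alg:main} attains the usual minimax order (cf.\ \cite{RS}).
The pool does not have to be convex.

\begin{corollary}\label{cor:entropy}
  Let $A>0$ and $p\in(0,2)$.
  Suppose that for each $\epsilon\in(0,1]$ the pool contains an $\epsilon$-net,
  in the metric $\sup_x\|f(x)-g(x)\|$, of size at most $\exp(A\epsilon^{-p})$.
  For random signals Algorithm~\ref{alg:main} guarantees
  $\E R_N\le CN^{p/(p+2)}$, where $C$ depends only on $A$ and $p$.
\end{corollary}

A popular relaxation of randomness lets Reality choose the distribution of $x_t$,
depending on the past,
provided its density with respect to a known distribution $\mu$ is at most $1/\sigma$.
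Such signals are called \emph{$\sigma$-smooth}, and $\sigma=1$ gives random signals.
Theorem~\ref{thm:random}(a) does not extend to any smaller $\sigma$.

\begin{corollary}\label{cor:smooth}
  For each $\sigma\in(0,1)$ and $\epsilon\in(0,1/3)$ there is $c>0$ with the following property.
  Let $N\ge2/(1-\sigma)$ and $QN\le K^{c/\ln N}$.
  There are a finite $X$ and a distribution $\mu$ on it such that, for any $Q$-call strategy,
  some pool of $K$ experts and some strategy of Reality with $\sigma$-smooth signals give
  $\min_kL^k_N=0$ and $\E L_N\ge cN^{1/3-\epsilon}$.
\end{corollary}

The corollaries are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, respectively.
All three lower bounds also hold for the binary absolute-loss and log-loss games.
Indeed, the best expert gives probability $1$ to every outcome that occurs,
and a learner who gives it probability $q$ has Brier loss
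$2(1-q)^2\le2(1-q)\le-2\ln q$.

\section{Proof of Theorem \ref{thm:random}}
\label{sec:proof1}

\subsection*{The upper bound}

The following property of the algorithm will be established in Section~\ref{sec:derivation}.
Put $I_{-1}:=\emptyset$ and, for a playout of the whole epoch,
$Z_j(k):=4\sum_{s\in I_j}\ip{\xi_s}{f_k(x'_s)}$.

\begin{proposition}\label{prop:alg}
  For any $\mu_1,\mu_2,\ldots$ there are mixtures of experts $g_j$,
  each determined by the first $2^j-1$ steps, such that Algorithm~\ref{alg:main} satisfies
  \[
    \E R_N\le4(1+\ln N)+\sum_{j:\,2^j\le N}\psi_j,
  \]
  where
  \[
    \psi_j:=\E\max_k\bigl(Z_j(k)-D_j(k)\bigr),\qquad
    D_j(k):=\sum_{s\in I_{j-1}}\|f_k(x_s)-g_j(x_s)\|^2 .
  \]
\end{proposition}

For random signals, experts that were close in one epoch remain close in the next,
and so the penalty $D_j$ absorbs most of the noise $Z_j$.

\begin{lemma}\label{lem:offset}
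  For random signals, $j\ge1$, and any fixed non-empty $S\subseteq\{1,\ldots,K\}$,
  \[
    \E\max_{k\in S}\bigl(Z_j(k)-D_j(k)/2\bigr)\le257\ln|S|.
  \]
\end{lemma}
\begin{proof}
  We will twice use the fact that $\E e^{\eta W_i}\le1$ for $i=1,\ldots,n$
  implies $\E\max_iW_i\le(\ln n)/\eta$. Put
  \[
    \Delta(k,l):=\sum_{s\in I_{j-1}}\|f_k(x_s)-f_l(x_s)\|^2,\quad
    \Delta'(k,l):=\sum_{s\in I_j}\|f_k(x'_s)-f_l(x'_s)\|^2 .
  \]
  Let $k_0$ minimize $D_j$ over $S$.
  Then $\Delta(k,k_0)\le2D_j(k)+2D_j(k_0)\le4D_j(k)$ for $k\in S$.
  Since $k_0$ does not depend on the $\xi_s$, we have $\E Z_j(k_0)=0$.
  So the expectation in the lemma is at most
  \begin{multline}\label{eq:split}
    \E\max_{k\in S}\left(Z_j(k)-Z_j(k_0)-\frac{\Delta'(k,k_0)}{32}\right)\\
    +\frac14\,\E\max_{k,l\in S}\left(\frac{\Delta'(k,l)}8-\frac{\Delta(k,l)}2\right).
  \end{multline}
  Given everything but the $\xi_s$,
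  the mean of $e^{\eta(Z_j(k)-Z_j(k_0))}$ is at most $e^{8\eta^2\Delta'(k,k_0)}$.
  Taking $\eta=1/256$ bounds the first term of (\ref{eq:split}) by $256\ln|S|$.

  Now fix $k$ and $l$.
  For $x\sim\mu$ the variable $Y:=\|f_k(x)-f_l(x)\|^2/2$ lies in $[0,1]$; let $y$ be its mean.
  By convexity, $\E e^{Y/4}\le e^{0.29y}$ and $\E e^{-Y}\le e^{-0.63y}$.
  The signals in $\Delta$ and $\Delta'$ are independent and $|I_j|=2|I_{j-1}|$, so
  $\E e^{\Delta'(k,l)/8-\Delta(k,l)/2}\le1$.
  Hence the second term of (\ref{eq:split}) is at most $\frac12\ln|S|$.
\end{proof}

Since $|\ip{\xi}{\gamma}|\le1$ for $\gamma\in\PPP(\Omega)$, we always have $\psi_j\le4\cdot2^j$.
The epochs with $j=0$ or $2^j\le\ln K$ therefore contribute at most $4+8\ln K$.
There are at most $1+\log_2(N/\ln K)$ other epochs,
and each contributes at most $257\ln K$ by Lemma~\ref{lem:offset}.
Finally, $\ln N\le\ln K+\ln(N/\ln K)$ and $\ln K\ge\ln2$.
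This proves part (a).

The same bound holds if the signals are independent and identically distributed
and all of them are announced in advance.
Apply Proposition~\ref{prop:alg} conditionally on the signals, so that $x'_s=x_s$;
the proof of Lemma~\ref{lem:offset} does not change.
In this case Learner needs no access to $\mu$.

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
  Let $j\ge1$, let $S$ be an $\epsilon$-net,
  and let $\pi(k)\in S$ be within $\epsilon$ of expert $k$.
  Then $D_j(k)\ge D_j(\pi(k))/2-2^j\epsilon^2$, and Lemma~\ref{lem:offset} gives
  \[
    \psi_j\le257A\epsilon^{-p}+2^j\epsilon^2+\E\max_k\bigl(Z_j(k)-Z_j(\pi(k))\bigr).
  \]
  The process $Z_j$ is sub-Gaussian with respect to $4\cdot2^{j/2}$ times the supremum metric.
  By Dudley's bound (\cite{VW}, Corollary 2.2.8) the last term is
  $O(2^{j/2}\int_0^\epsilon u^{-p/2}\,du)$.
  For $\epsilon=2^{-j/(p+2)}$ all three terms are $O(2^{jp/(p+2)})$.
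  It remains to sum over $j$ in Proposition~\ref{prop:alg}.
\end{proof}

\subsection*{Hiding experts from the oracle}

The tools of this subsection serve for all our lower bounds.
We use only two outcomes, denoted $\pm1$,
and only experts that put all their mass on one of them.
A pool on $n$ signals is then a set $F\subseteq\{\pm1\}^n$,
which we complete to $K$ experts by repetition.
We call the coordinates \emph{positions}.
The pool and a distinguished expert $z\in F$ will be random,
and the outcome for signal $s$ will always be $z_s$.
A lower bound on Learner's loss averaged over $(F,z)$
implies the same bound for some fixed $(F,z)$.

For a compact $F\subseteq\bbbr^n$ write $h_F(v):=\max_{f\in F}\ip vf$.
Any objective $\sum_ic_i(f(u_i))$ is affine on $\{\pm1\}^n$,
so a call amounts to maximizing $\ip vf$ for some $v\in\bbbr^n$.
Lexicographic tie-breaking amounts to adding $(\eta,\eta^2,\ldots,\eta^n)$ to $v$,
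for a small $\eta>0$ depending only on $v$.
So we may assume that $f\mapsto\ip vf$ is injective on $\{\pm1\}^n$.
Then a subset $V\subseteq F$ with $h_V(v)=h_F(v)$ gives the same answer as $F$.

We will compare the real run of Learner's strategy with an \emph{ideal run},
which uses the same randomness
but in which calls are answered from certain subsets $V$ of $F$.
(The strategy is extended arbitrarily to inconsistent answers, keeping its budget $Q$.)
The two runs coincide unless some call $v$ of the ideal run has $h_F(v)>h_V(v)$.

Fix a positive integer $a$.
All dimensions $n$ below will satisfy $n+1\le e^a$.
Say that a random set $F\subseteq\{\pm1\}^n$ is \emph{$(r,p)$-small} if
\[
  \Prob\bigl(h_F(v)>r\|v\|\bigr)\le p\quad\text{for every fixed }v\in\bbbr^n .
\]
Let $\CCC:=\{x\in[-1,1]^n:\|x\|\le4\sqrt a\}$.
The next lemma is proved in Appendix~\ref{app:masks}.

\begin{lemma}\label{lem:mask}
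  There is $M\subseteq\{\pm1\}^n$ with $|M|\le e^{312a}$ and $h_M\ge h_\CCC$.
\end{lemma}

A \emph{mask} is the image of this set under coordinatewise multiplication
by a uniformly random vector of signs.
Since $\CCC$ is invariant under sign changes, a mask $M$ still satisfies $h_M\ge h_\CCC$.
Each of its elements is uniform on the cube.
By Hoeffding's inequality and the union bound,
\begin{equation}\label{eq:masksmall}
  \text{a mask is $(\sqrt{640a},e^{-a})$-small.}
\end{equation}
A mask hides a sufficiently small random set, however many elements that set has.

\begin{lemma}\label{lem:hide}
  If $B$ is $(4\sqrt a,p)$-small, then $\Prob(h_B(v)>h_\CCC(v))\le p$ for every fixed $v$.
\end{lemma}
\begin{proof}
  The set $\CCC$ is the intersection of a cube and a ball with a common interior point.
  By convex duality (\cite{Rock}, Corollary 16.4.1)
  there is a decomposition $v=v'+v''$ with $h_\CCC(v)=\|v'\|_1+4\sqrt a\|v''\|$.
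  On the other hand, $h_B(v)\le\|v'\|_1+h_B(v'')$.
\end{proof}

Masks are not small enough to be hidden by other masks.
The following operation makes them so, and allows us to iterate.
Let $(F,z)$ be a random pair with $z\in F\subseteq\{\pm1\}^n$.
Split $mn$ positions into $n$ consecutive cells of length $m$,
choose one position uniformly in each cell,
and fill all other positions with uniformly random signs.
These choices are independent of each other and of $(F,z)$.
Let $B$ consist of the vectors obtained by writing an element of $F$ on the chosen positions,
and let $y\in B$ be the vector obtained from $z$.
We call $(B,y)$ the \emph{$m$-dilution} of $(F,z)$.

\begin{lemma}\label{lem:dilute}
  If $F$ is $(r,p)$-small and $r^2\le ma/5$,
  then $B$ is $(4\sqrt a,p+3e^{-a})$-small.
\end{lemma}
\begin{proof}
  Let $\|v\|=1$, and let $P$ be the set of chosen positions.
  The sum $W:=\sum_{s\in P}\min(1,mav_s^2)$ has independent terms in $[0,1]$,
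  one for each cell, and $\E W\le a$.
  Hence $\E e^W\le e^{(e-1)a}$ and $\Prob(W>3a)\le e^{-a}$.
  Fix $P$ with $W\le3a$, and split $v$ into three parts.
  \begin{itemize}
  \item
    Outside $P$ all elements of $B$ carry the same random signs.
    These positions contribute at most $\sqrt{2a}$ to $h_B(v)$,
    except with probability $e^{-a}$.
  \item
    At most $3a$ positions $s\in P$ have $mav_s^2\ge1$.
    They contribute at most $\sqrt{3a}$.
  \item
    On the rest of $P$ the squared norm of $v$ is at most $3/m$.
    Since $F$ is independent of $P$, these positions contribute at most
    $r\sqrt{3/m}\le\sqrt{0.6a}$, except with probability $p$.
  \end{itemize}
  Finally, $\sqrt2+\sqrt3+\sqrt{0.6}<4$.
\end{proof}

\subsection*{The lower bound}

Put $a:=4\lfloor(\ln K)/1252\rfloor$ and $m:=3200$.
If $c$ is small enough, the condition $QN\le K^c$ implies
\begin{equation}\label{eq:abig}
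  a\ge4,\qquad 6400N^2+1\le e^a,\qquad 640\,QN^3\le e^{0.3a}.
\end{equation}
Let $t_{-1}:=0$ and $t_\ell:=am^\ell/4$ for $\ell\ge0$.
Let $d$ be the largest integer with $t_d\le N$; then $1\le d+1\le N$.

We define pairs $(F_\ell,z^\ell)$ for $\ell=d+1,d,\ldots,0$.
Let $z^{d+1}$ be uniform on $\{\pm1\}^{2N}$ and $F_{d+1}:=\{z^{d+1}\}$.
For $\ell\le d$ let $(B_\ell,z^\ell)$ be the $m$-dilution of $(F_{\ell+1},z^{\ell+1})$,
let $M_\ell$ be an independent mask of the same dimension, and put
\[
  F_\ell:=M_\ell\cup B_\ell .
\]
We use $(F,z):=(F_0,z^0)$.
Its set of positions $X$ has size $2Nm^{d+1}\le6400N^2$,
and $|F|\le(d+1)e^{312a}+1\le e^{313a}\le K$.
By downward induction, using (\ref{eq:masksmall}) and Lemma~\ref{lem:dilute},
$F_\ell$ is $(\sqrt{640a},(4(d+1-\ell)+1)e^{-a})$-small
and $B_\ell$ is $(4\sqrt a,4(d+1-\ell)e^{-a})$-small.

Let $X_\ell\subseteq X$ be the set of positions on which $F_\ell$ is eventually written,
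so that $|X_\ell|=m^{-\ell}|X|$.
Let $V_\ell\subseteq F$ consist of the experts that come from $M_0,\ldots,M_\ell$.
\emph{Stage} $\ell\in\{0,\ldots,d\}$ comprises the steps $t_{\ell-1}<t\le t_\ell$.
In the ideal run the calls of this stage are answered from $V_\ell$.
Steps after $t_d$ are ignored.

Let $\III_\ell$ consist of all the signals, Learner's randomness,
the masks $M_0,\ldots,M_\ell$,
and the choices made in the dilutions that produce $B_0,\ldots,B_{\ell-1}$.
It determines $X_\ell$, the sets $V_0,\ldots,V_\ell$, and $z$ outside $X_\ell$.
It is independent of $(B_\ell,z^\ell)$, and $z^\ell$ is uniformly distributed.
At a step $t$ of stage $\ell$,
Learner's calls and prediction in the ideal run are functions of $\III_\ell$
and of the values of $z$ on $X_\ell\cap\{x_1,\ldots,x_{t-1}\}$.

So if $x_t$ belongs to $X_\ell$ and has not appeared before,
the outcome is a fair coin independent of the prediction,
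and the expected Brier loss is at least $1/2$.
This happens with probability at least $m^{-\ell}(1-N/|X|)\ge m^{-\ell}/2$.
Stage $\ell$ has at least $am^\ell/8$ steps.
The expected loss in the ideal run is therefore at least $(d+1)a/32$.

It remains to compare the two runs.
Let $S_\ell:=X_\ell\cap\{x_1,\ldots,x_{t_\ell}\}$.
Its size is bounded by a binomial variable with mean $a/4$, so
$\Prob(|S_\ell|>a)\le e^{(e-1)a/4-a}\le e^{-a/2}$.
Fix $\III_\ell$ with $|S_\ell|\le a$.
As the values of $z$ on $S_\ell$ vary,
the calls of stage $\ell$ range over a fixed set of at most $2^aQ$ vectors.
By Lemma~\ref{lem:hide}, the restriction $v$ to $X_\ell$ of any one of them
satisfies $h_{B_\ell}(v)\le h_{M_\ell}(v)$, except with probability $4Ne^{-a}$.
When this inequality holds, $V_\ell$ and $F$ give the same answer,
because the experts coming from $B_\ell$ and from $M_\ell$ all agree outside $X_\ell$.
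So the two runs differ with probability at most
\[
  N\bigl(e^{-a/2}+2^aQ\cdot4Ne^{-a}\bigr)\le5QN^2e^{-0.3a}.
\]
The total loss is at most $2N$.
By (\ref{eq:abig}), in the real run
\[
  \E L_N\ge\frac{(d+1)a}{32}-\frac1{64}\ge\frac{(d+1)a}{64}.
\]
Since $d+1\ge\max(1,\log_m(4N/a))$ and $a$ is of order $\ln K$, part (b) follows.

\section{Proof of Theorem \ref{thm:known}}
\label{sec:proof2}

Dropping the penalty in Proposition~\ref{prop:alg} gives
$\psi_j\le\E\max_kZ_j(k)\le4\sqrt{2^{j+1}\ln K}$.
Summation over $j$ proves part (a).

For part (b) we replace the chain of the previous section by a tree.
Each level multiplies Learner's loss by $b$ and the number of steps by $O(b^2)$,
but only adds $O(ab)$ to the logarithm of the number of experts.

Fix integers $b\ge2$, $d\ge0$, and $1\le w\le a$.
Put $m:=3200b$, $n_\ell:=w(mb)^\ell$, and $n:=n_d$, and assume that $n+1\le e^a$.
A \emph{pair of level $\ell$} is a random pair $(F,z)$ on $n_\ell$ positions,
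defined as follows.
At level $0$, $F:=\{\pm1\}^w$ and $z$ is uniform.
At level $\ell\ge1$, take $b$ independent pairs of level $\ell-1$,
their independent $m$-dilutions $(B_1,y^1),\ldots,(B_b,y^b)$, called \emph{blocks},
and independent masks $M_1,\ldots,M_b$, each on $mn_{\ell-1}$ positions.
Put $z:=(y^1,\ldots,y^b)$ and
\begin{equation}\label{eq:tree}
  F:=\bigcup_{i=1}^b\;
  \{y^1\}\times\cdots\times\{y^{i-1}\}\times B_i\times M_{i+1}\times\cdots\times M_b .
\end{equation}
The term $i=b$ contains $z$.
Each level multiplies the size of $F$ by at most $be^{312ab}$, so at level $d$
\begin{equation}\label{eq:size}
  \ln|F|\le313ab(d+1).
\end{equation}

\begin{lemma}\label{lem:blocks}
  At level $\ell\le d$ the set $F$ is $(\sqrt{640ab},n_\ell e^{-a})$-small.
  Every block on $n'$ positions is $(4\sqrt a,n'e^{-a})$-small.
\end{lemma}
\begin{proof}
  At level $0$ we have $h_F(v)=\|v\|_1\le\sqrt a\|v\|$.
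  Suppose the first claim holds at level $\ell-1$.
  Since $640ab=ma/5$, Lemma~\ref{lem:dilute} shows that each $B_i$ in (\ref{eq:tree})
  is $(4\sqrt a,(n_{\ell-1}+3)e^{-a})$-small.
  This gives the second claim.
  Write $v=(v^1,\ldots,v^b)$.
  The $i$th component of any element of $F$ belongs to $B_i\cup M_i$.
  By (\ref{eq:masksmall}), except with probability
  $b(n_{\ell-1}+4)e^{-a}\le n_\ell e^{-a}$,
  \[
    h_F(v)\le\sum_{i=1}^b\max\bigl(h_{B_i}(v^i),h_{M_i}(v^i)\bigr)
    \le\sqrt{640a}\sum_{i=1}^b\|v^i\|\le\sqrt{640ab}\,\|v\|.\qedhere
  \]
\end{proof}

Unfolding the definition of a pair $(F,z)$ of level $d$ gives a $b$-ary tree
whose leaves are $b^d$ pairs of level $0$.
The $J:=wb^d$ positions on which the leaves are eventually written are called \emph{keys};
denote them by $s_1<\cdots<s_J$.
The keys of each leaf precede those of the leaves to its right.

A \emph{guesser} acts in rounds $q=1,\ldots,J$.
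In round $q$ he is told $s_q$ and $z_1,\ldots,z_{s_q-1}$,
may call the oracle for $F$, and then predicts $z_{s_q}$.

\begin{proposition}\label{prop:guess}
  If $8Qn\le e^a$, any randomized guesser who makes at most $Q$ calls
  has expected total Brier loss at least $J/4$.
\end{proposition}
\begin{proof}
  Consider the path from the root to a leaf $u$.
  If at some node the path enters the $i$th block,
  call the blocks $i+1,\ldots,b$ of that node \emph{pending} for $u$.
  The pending blocks occupy disjoint sets of positions, all to the right of the keys of $u$.
  Let $\III_u$ consist of the guesser's randomness
  and all random choices in the construction,
  except those made inside the pending blocks and the values of $z$ at the keys of $u$.
  In particular, $\III_u$ contains all masks of the nodes on the path.
  It determines the keys of $u$ and the positions occupied by each pending block.

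  Define $V_u\subseteq F$ by the same recursion as $F$, with one change:
  at each node where the path enters the $i$th block,
  delete the terms $i+1,\ldots,b$ of the union (\ref{eq:tree}).
  The remaining terms involve neither $y^i$ nor the pending blocks.
  So $V_u$ is determined by $\III_u$.
  In the ideal run, answer from $V_u$ all calls made in the rounds whose keys belong to $u$.

  If $u'$ is a leaf to the left of $u$,
  then $\III_u$ determines $\III_{u'}$ and the values of $z$ at the keys of $u'$.
  So in a round of the ideal run whose key $s$ belongs to $u$,
  the calls and the prediction are functions of $\III_u$
  and of the values of $z$ at the keys of $u$ before $s$.
  Both $z_s$ and the pending blocks are independent of these data.
  In particular, the expected loss in this round is at least $1/2$.

  Let $v$ be a call made in this round.
  We use the same letter for its restrictions to subsets of positions.
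  By Lemmas~\ref{lem:hide} and~\ref{lem:blocks}, except with probability $ne^{-a}$,
  \begin{equation}\label{eq:good}
    h_{B}(v)\le h_{M}(v)\quad
    \text{for each pending block $B$ and the corresponding mask $M$.}
  \end{equation}
  Assume (\ref{eq:good}), and consider a node where the path enters the $i$th block.
  For $k>i$, compare the maxima of $\ip v\cdot$
  over the $k$th and the $i$th terms of (\ref{eq:tree}).
  Both terms are products, so we can compare them factor by factor.
  \begin{itemize}
  \item The factors before the $i$th and after the $k$th are the same.
  \item In the $i$th factor, $\ip v{y^i}\le h_{B_i}(v)$.
  \item For $i<l\le k$, the $l$th factor of the $k$th term is contained in $B_l$,
    and $h_{B_l}(v)\le h_{M_l}(v)$.
  \end{itemize}
  Thus deleting the terms $k>i$ does not change the maximum.
  Induction along the path, from the leaf to the root, gives $h_{V_u}(v)=h_F(v)$.

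  The two runs therefore differ with probability at most $Qne^{-a}\le1/8$.
  The expected loss in the real run is at least $J/2-2J/8=J/4$.
\end{proof}

We can now prove part (b).
Choose $b$, depending only on $\epsilon$, so that $b\ge(3200b^2)^{(1-\epsilon)/2}$.
Put
\begin{equation}\label{eq:a}
  a:=\left\lfloor\frac{\ln K}{626\,b\ln N}\right\rfloor
\end{equation}
and $w:=a$.
For small $c$ the condition $QN\le K^{c/\ln N}$ implies $8QN\le e^a$.
We also have $a\le N$.
Let $d\ge0$ be the largest integer with $n=a(3200b^2)^d\le N$.
Then $d+1\le2\ln N$, and $|F|\le K$ by (\ref{eq:size}).
After step $n$ let all experts predict $+1$, and let this be the outcome.

A guesser is told enough to simulate Learner up to step $s_q$ in round $q$.
By Proposition~\ref{prop:guess},
\[
  \E L_N\ge\frac{ab^d}4
  \ge\frac a4\left(\frac N{3200b^2a}\right)^{(1-\epsilon)/2}
  \ge\frac{N^{-\epsilon/2}\sqrt{aN}}{4\sqrt{3200}\,b}.
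\]
Since $a\ge\ln K/(1252\,b\ln N)$ and $\sqrt{\ln N}=O(N^{\epsilon/2})$,
the theorem is proved.

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
  Choose $b$ so that $b\ge(3200b^3)^{1/3-\epsilon}$,
  define $a$ by (\ref{eq:a}), and put $w:=1$.
  Let $d\ge0$ be the largest integer with $nJ=(3200b^3)^d\le(1-\sigma)N/2$.
  As before, $8Qn\le e^a$ and $|F|\le K$.
  Add a signal $0$ at which all experts predict $+1$ and the outcome is $+1$.
  Put $\mu\{0\}:=\sigma$ and $\mu\{s\}:=(1-\sigma)/n$ for $s=1,\ldots,n$.

  At each step Reality tosses a coin that shows heads with probability $(1-\sigma)/n$.
  On heads she shows the first key not yet shown, if there is one.
  Otherwise she shows $0$.
  These signals are $\sigma$-smooth.
  By Markov's inequality, with probability at least $1/2$ all keys are shown by step $N$.
  The coins are independent of $(F,z)$ and of the keys.
  For fixed coins that show all the keys, a guesser can simulate Learner.
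  Hence $\E L_N\ge J/8=b^d/8\ge cN^{1/3-\epsilon}$.
\end{proof}

\section{Derivation of the prediction algorithm}
\label{sec:derivation}

In this section we prove Proposition~\ref{prop:alg} and explain how $\hat G$ is computed.
We begin with a single step and a single playout.

\begin{lemma}\label{lem:step}
  Let $A$ be a continuous function on $\Theta$, let $x\in X$, and put
  \[
    G(\omega):=\min_\theta\bigl(A(\theta)+\lambda(\omega,f_\theta(x))\bigr),\qquad
    \phi(v):=\min_\theta\bigl(A(\theta)+\ip v{f_\theta(x)}\bigr).
  \]
  Suppose that $G\le\hat G\le G+\epsilon$
  and that $\gamma\{\omega\}=(r-\hat G(\omega))^+/2$ is a probability measure.
  Then, for $\xi$ uniform on $\{-1,1\}^\Omega$ and all $\omega$,
  \[
    \lambda(\omega,\gamma)\le G(\omega)-\E\phi(4\xi)+\epsilon .
  \]
\end{lemma}
\begin{proof}
  As in the proof of Proposition 1 of \cite{VZ},
  \[
    \lambda(\omega,\gamma)-\hat G(\omega)=1+\|\gamma\|^2-\max(r,\hat G(\omega)),
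  \]
  and this is maximal at every $\omega$ with $\gamma\{\omega\}>0$.
  Let $o$ and $o'$ be independent outcomes drawn from $\gamma$.
  It follows that, for all $\omega$,
  \[
    \lambda(\omega,\gamma)-G(\omega)\le\E\bigl(\lambda(o,\gamma)-G(o)\bigr)+\epsilon .
  \]
  By convexity, $\lambda(o,f)\ge\lambda(o,\gamma)+2\ip{\gamma-\delta_o}{f-\gamma}$ for every $f$.
  Hence
  \[
    G(o)-\lambda(o,\gamma)\ge\phi(2\gamma-2\delta_o)-2\ip{\gamma-\delta_o}\gamma,
  \]
  and the last term has mean zero.
  The function $\phi$ is concave,
  so three applications of Jensen's inequality give
  \[
    \E\phi(2\gamma-2\delta_o)\ge\E\phi(2\delta_{o'}-2\delta_o)
    \ge\E\frac{\phi(4\delta_o)+\phi(-4\delta_o)}2\ge\E\phi(4\xi).
  \]
  The last of them uses $\E(\xi\mid\xi(\omega))=\xi(\omega)\delta_\omega$ for each fixed $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
  Let $\E'$ denote expectation over a playout, with the play held fixed, and put
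  \[
    U_{j,t}:=\E'\min_\theta\bigl(H_{j,t}(\theta)+Z_{j,t}(\theta)\bigr).
  \]

  First consider a step $t\in I_j$, and let $\bar\gamma:=\E'\gamma^1$.
  Apply Lemma~\ref{lem:step} with $A=H_{j,t-1}+Z_{j,t}$ and average over the playout.
  By the convexity of $\lambda$, for all $\omega$,
  \[
    \lambda(\omega,\bar\gamma)\le\E'G(\omega)-W(x_t)+1/t,
  \]
  where
  \[
    W(x):=\E'\min_\theta\bigl(H_{j,t-1}(\theta)+4\ip{\xi_t}{f_\theta(x)}+Z_{j,t}(\theta)\bigr).
  \]
  The function $\omega\mapsto\E'G(\omega)$ takes the value $U_{j,t}$ at $\omega_t$.
  Given the first $t-1$ steps, $x_t$ has the same distribution as $x'_t$,
  so $\E W(x_t)=\E U_{j,t-1}$.
  The prediction $\gamma_t$ is the average of $t^2$ conditionally independent
  vectors in the unit ball with mean $\bar\gamma$, so $\E\|\gamma_t-\bar\gamma\|\le1/t$.
  The loss is $2\sqrt2$-Lipschitz in the prediction.
  Therefore, even though $\omega_t$ may depend on $\gamma_t$,
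  \begin{equation}\label{eq:within}
    \E\lambda(\omega_t,\gamma_t)\le\E U_{j,t}-\E U_{j,t-1}+4/t .
  \end{equation}

  Next consider the boundary $t=2^j-1$ between two epochs, $j\ge1$.
  Let $\theta^*$ minimize $H_{j-1,t}$ over $\Theta$, and put $g_j:=f_{\theta^*}$.
  Since $Z_{j-1,t}=0$, the minimum equals $U_{j-1,t}$.
  The function $H_{j-1,t}$ is quadratic,
  and its derivative at $\theta^*$ towards any point of $\Theta$ is non-negative.
  Hence
  \[
    H_{j-1,t}(\theta)\ge U_{j-1,t}+\sum_{s\in I_{j-1}}\|f_\theta(x_s)-g_j(x_s)\|^2 .
  \]
  At the $k$th vertex of $\Theta$ this reads $L^k_t\ge U_{j-1,t}+D_j(k)$.
  In the new epoch $H_{j,t}+Z_{j,t}$ is linear in $\theta$, so
  \[
    U_{j,t}=\E'\min_k\bigl(L_t^k+Z_j(k)\bigr)
    \ge U_{j-1,t}+\E'\min_k\bigl(D_j(k)+Z_j(k)\bigr).
  \]
  By the symmetry of the signs,
  \begin{equation}\label{eq:between}
    \E U_{j-1,t}-\E U_{j,t}\le\psi_j .
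  \end{equation}
  In the same way $-U_{0,0}=\psi_0$, with $g_0$ arbitrary.

  Finally, let $N\in I_j$.
  Since $\E'Z_{j,N}=0$, we have $U_{j,N}\le\min_\theta H_{j,N}(\theta)\le\min_kL_N^k$.
  Summing (\ref{eq:within}) over the steps and using (\ref{eq:between}) completes the proof.
\end{proof}

It remains to compute $\hat G(\omega)$.
We use the Frank--Wolfe method (see, e.g., \cite{Jaggi}).
Let $\Phi(\theta)$ be the function whose minimum is $G(\omega)$.
Up to a term not depending on $k$,
its partial derivative in $\theta_k$ is $L^k_{2^j-1}$
plus a linear function of the values of $f_k$
at the real and the playout signals of the current epoch.
So one call (\ref{eq:oracle}) of length at most $2t$
finds the vertex of $\Theta$ with the smallest partial derivative.

Start from any vertex returned by the oracle.
At iteration $i=0,1,\ldots$ move the fraction $\beta_i:=2/(i+2)$
of the way to the vertex with the smallest derivative.
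The quadratic part of $\Phi$ has at most $t$ terms,
and $\PPP(\Omega)$ has diameter $\sqrt2$.
By convexity, the excess $e_i$ of $\Phi$ over its minimum after $i$ iterations satisfies
\[
  e_{i+1}\le(1-\beta_i)e_i+2t\beta_i^2 .
\]
By induction $e_i\le8t/(i+2)$ for $i\ge1$, so $8t^2$ iterations suffice.
All iterates are supported on experts returned by the oracle,
and so $\Phi$ can be evaluated at them.
With $t^2$ playouts and $|\Omega|$ outcomes this gives the cost stated in Section~\ref{sec:main}.

\section{Conclusion}

For random signals, fitting a pool to data is enough
to obtain the regret of the aggregating algorithm up to a logarithmic factor.
Knowing the signals in advance, which looks like a greater advantage, is not enough.
The lower bounds concern strategies that treat the oracle as a black box;
a particular pool may have structure that allows more.

Several questions remain open.
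Algorithm~\ref{alg:main} needs either samples from $\mu$ or the future signals,
and we do not know whether Theorem~\ref{thm:random}(a) holds without them.
We have made no attempt to reduce its constants or its number of calls,
and both are too large for practical use.
For smooth signals there is a gap between the exponents $1/3$ and $1/2$.
Finally, our upper bound uses both the strong convexity and the Lipschitz property of the Brier loss,
and it would be interesting to know whether it has an analogue for the log-loss game.

\appendix

\section{Existence of masks}
\label{app:masks}

The convex hull of random vertices of the cube is known to contain
a constant multiple of the intersection of the cube with a suitable ball \cite{GH,LPRT}.
Lemma~\ref{lem:hide} requires a version in which the cube is not shrunk,
and so we give a proof.
The partition argument follows Montgomery-Smith \cite{MS}.

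\begin{proof}[Proof of Lemma \ref{lem:mask}]
  Fix $v$, and choose $x\in\CCC$ with $\ip vx=h_\CCC(v)$.
  Start from the partition of the positions into singletons,
  and merge two groups whenever the sum of $x_s^2$ over their union is at most $1/4$.
  In the end each group $T$ is a singleton or satisfies $\|x_T\|\le1/2$,
  and at most one group has $\|x_T\|^2\le1/8$.
  Since $\|x\|^2\le16a$, there are at most $128a+1$ groups.

  Let $\zeta$ be uniform on $\{\pm1\}^n$ and $Y_T:=\ip{v_T}{\zeta_T}$.
  We claim that $Y_T\ge\ip{v_T}{x_T}$ with probability at least $3/32$.
  For a singleton the probability is at least $1/2$.
  For any other group $\ip{v_T}{x_T}\le\|v_T\|/2$.
  We have $\E Y_T^2=\|v_T\|^2$ and $\E Y_T^4\le3\|v_T\|^4$,
  so the Paley--Zygmund inequality gives $\Prob(Y_T^2\ge\|v_T\|^2/4)\ge3/16$.
  The claim follows by symmetry.
  By independence,
  \[
    \Prob\bigl(\ip v\zeta\ge h_\CCC(v)\bigr)\ge q:=11^{-(128a+1)} .
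  \]

  Half-spaces in $\bbbr^n$ have VC dimension $n+1$.
  By Sauer's lemma they cut out at most $(2^n+1)^{n+1}\le2^{(n+1)^2}$ subsets of $\{\pm1\}^n$.
  A sample of $(n+1)^2/q$ independent uniform points
  misses a given subset of probability at least $q$
  with probability at most $e^{-(n+1)^2}$.
  So some such sample $M$ meets the set $\{\zeta:\ip v\zeta\ge h_\CCC(v)\}$ for every $v$.
  Since $n+1\le e^a$, we have $\ln|M|\le2a+(128a+1)\ln11\le312a$.
\end{proof}

\section{Comparison with other prediction algorithms}
\label{app:comparison}

Table~\ref{tab:summary} summarizes the bounds.
For known signals, oracle algorithms go back to Kakade and Kalai \cite{KK}.
Regret of the order of the Rademacher complexity was obtained in \cite{CBS,RSS}.
For binary classification,
Attias, Hanneke, and Ramaswami \cite{AHR} attain optimal mistake bounds
with a number of calls exponential in the VC dimension,
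and they prove lower bounds on the number of calls that are linear in $N$.
Theorem~\ref{thm:known}(b) excludes every polynomial number of calls,
although the Littlestone dimension of our pools is at most $\log_2K$.

Random signals with adversarial outcomes were studied by Lazaric and Munos \cite{LM}.
The oracle algorithms that we know for general pools in this setting,
with or without access to $\mu$,
have regret bounds growing at least as $\sqrt N$ \cite{RSS,BDGR,HHSY,WSS}.
Fast rates are obtained in \cite{RSS} by localization over blocks of steps,
for losses that are strongly convex in the parameter.
Our epochs play a similar role, but the pool need not be convex or parametric.
When one expert gives the true conditional probabilities,
refitting by least squares once per epoch already gives an expected loss
within $O(\ln K\ln N)$ of that expert's.
Theorem~\ref{thm:random} shows that no assumption about the outcomes is needed for this rate,
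and that this assumption does not improve the optimal order.

For $\sigma$-smooth signals, oracle algorithms were given in \cite{BDGR,HHSY}.
The computational lower bounds in those papers are powers of $1/\sigma$,
and so they do not apply when $\sigma$ is constant.
For the log-loss game, Bhatt, Haghtalab, and Shetty \cite{BHS}
obtain logarithmic regret without computational restrictions
but only polynomial regret with an oracle.
Corollary~\ref{cor:smooth} shows that such a gap is unavoidable.
Releasing informative signals slowly, as in its proof,
was used in \cite{BRS} to prove a lower bound for empirical risk minimization itself.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|}
  \hline
  Signals & Earlier upper bound & This paper\\
  \hline
  random & $O(\sqrt{N\ln K})$ & $\Theta(\ln K\ln(eN/\ln K))$\\
  $\sigma$-smooth, $\sigma<1$ fixed & $\tilde O(\sqrt{N\ln K})$ & $\ge cN^{1/3-\epsilon}$\\
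  known & $O(\sqrt{N\ln K})$ & $\ge cN^{-\epsilon}\sqrt{N\ln K}$\\
  \hline
\end{tabular}
\end{center}
\caption{Regret with polynomially many oracle calls,
  under the conditions on $K$ stated in the text.
  The aggregating algorithm, which lists the pool,
  has regret at most $\ln K$ in every row.}
\label{tab:summary}
\end{table}

\begin{thebibliography}{99}

\bibitem{AHR} I.~Attias, S.~Hanneke, and A.~Ramaswami.
Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning.
In \emph{NeurIPS}, 2025.

\bibitem{BHS} A.~Bhatt, N.~Haghtalab, and A.~Shetty.
Smoothed analysis of sequential probability assignment.
In \emph{NeurIPS}, 2023.

\bibitem{BDGR} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin.
Smoothed online learning is as easy as statistical learning.
In \emph{COLT}, 2022.

\bibitem{BRS} A.~Block, A.~Rakhlin, and A.~Shetty.
On the performance of empirical risk minimization with smoothed data.
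In \emph{COLT}, 2024.

\bibitem{CBFHHSW} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P.~Helmbold, R.~E.~Schapire, and M.~K.~Warmuth.
How to use expert advice.
\emph{Journal of the ACM}, 44:427--485, 1997.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{CBS} N.~Cesa-Bianchi and O.~Shamir.
Efficient online learning via randomized rounding.
In \emph{NIPS}, 2011.

\bibitem{DRZ} D.~Dai, P.~Rigollet, and T.~Zhang.
Deviation optimal learning using greedy $Q$-aggregation.
\emph{Annals of Statistics}, 40:1878--1905, 2012.

\bibitem{DCZ} F.~Di Gennaro, S.~Chakraborty, and N.~Zhivotovskiy.
Efficient logistic regression with mixture of sigmoids.
arXiv:2604.02920, 2026.

\bibitem{GH} A.~Giannopoulos and M.~Hartzoulaki.
Random spaces generated by vertices of the cube.
\emph{Discrete and Computational Geometry}, 28:255--273, 2002.

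\bibitem{HHSY} N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang.
Oracle-efficient online learning for smoothed adversaries.
In \emph{NeurIPS}, 2022.

\bibitem{HK} E.~Hazan and T.~Koren.
The computational power of optimization in online learning.
In \emph{STOC}, 2016.

\bibitem{Jaggi} M.~Jaggi.
Revisiting Frank--Wolfe: projection-free sparse convex optimization.
In \emph{ICML}, 2013.

\bibitem{JOG} R.~J\'ez\'equel, D.~M.~Ostrovskii, and P.~Gaillard.
Efficient and near-optimal online portfolio selection.
arXiv:2209.13932, 2022.

\bibitem{KK} S.~Kakade and A.~T.~Kalai.
From batch to transductive online learning.
In \emph{NIPS}, 2005.

\bibitem{LM} A.~Lazaric and R.~Munos.
Hybrid stochastic-adversarial on-line learning.
In \emph{COLT}, 2009.

\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: localization through offset Rademacher complexity.
In \emph{COLT}, 2015.

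\bibitem{LPRT} A.~E.~Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann.
Smallest singular value of random matrices and geometry of random polytopes.
\emph{Advances in Mathematics}, 195:491--523, 2005.

\bibitem{MS} S.~J.~Montgomery-Smith.
The distribution of Rademacher sums.
\emph{Proceedings of the American Mathematical Society}, 109:517--522, 1990.

\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and randomize: from value to algorithms.
In \emph{NIPS}, 2012.
Extended version: Relax and localize, arXiv:1204.0870.

\bibitem{RS} A.~Rakhlin and K.~Sridharan.
Online non-parametric regression.
In \emph{COLT}, 2014.

\bibitem{Rock} R.~T.~Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{VW} A.~W.~van der Vaart and J.~A.~Wellner.
\emph{Weak Convergence and Empirical Processes}.
Springer, 1996.

\bibitem{Vovk90} V.~Vovk.
Aggregating strategies.
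In \emph{COLT}, 1990.

\bibitem{VZ} V.~Vovk and F.~Zhdanov.
Prediction with expert advice for the Brier game.
arXiv:0710.0485, 2007.

\bibitem{WSS} C.~Wu, J.~Sima, and W.~Szpankowski.
Oracle-efficient hybrid online learning with unknown distribution.
In \emph{COLT}, 2024.

\end{thebibliography}
\end{document}
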